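\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ \textit{#1}\ }

\title{A Short Proof of Price Monotonicity in\\ Technology Adoption with Low Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Bose study a monopolist who sells over a finite horizon under a logit variant of the Bass model, with constant unit cost and no discounting. Their main structural theorem concerns peer-effect coefficients $0\le q\le 1$. It states that, in an unsaturated market, the optimal price is unique and positive, has a non-negative derivative in the adoption level, and is non-increasing in time. We give a short proof of the full theorem that neither differentiates the profit-to-go function nor uses its concavity. Moving sales between adjacent periods yields an equation between consecutive prices, and the theorem follows because demand falls with adoption. The same argument shows that prices fall strictly along the optimal path when $0\le q\le1$. We also give brief proofs of their other formal results, including the theorem on the single-period rebate game.
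\end{abstract}

\section{Introduction}

The diffusion model of \citet{bass} explains the sales of a durable product through two opposing effects of past purchases. Each adopter attracts imitators, and each adopter leaves the pool of potential buyers. \citet{robinson} brought dynamic pricing into this framework. \citet{kalish} showed in continuous time that, without discounting or cost learning, the optimal price tends to rise while imitation dominates and to fall once saturation does. \citet{bouhmady} establish this shape under price bounds and a penetration target, for an exponential price response. Logit choice is combined with diffusion by \citet{cosguner} and by \citet{li2020}, who proves uniqueness and describes price trends in a multi-product model.

\citet{wangbose} propose a discrete-time model in which a non-adopter buys with a logit probability that depends on the price and on the current adoption level. Their main result on multi-period pricing, Theorem~2 of their paper, describes the optimal policy when the peer-effect coefficient $q$ is at most one. Their proof, the only one we know of, carries smoothness, monotonicity and concavity of the profit-to-go functions through a backward induction. Its base case differentiates a Lambert-W expression twice. Its inductive step consists of six claims and ends with a computation of the second derivative of the profit-to-go. Two further arguments then order the marginal profits and the prices in time.

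Our proof works with the prices alone. Section~\ref{sec:model} recalls the model and records that, for $q\le1$, demand decreases in the adoption level as well as in the price. Section~\ref{sec:pricing} shifts sales between two adjacent periods to obtain the equation
\[
\text{price today}-\text{odds of adoption today}
=\text{price tomorrow}-q\times\text{sales tomorrow}.
\]
If tomorrow's price rises with adoption, then tomorrow's sales fall with it, and so the right-hand side rises. Monotonicity of the price can therefore serve as its own induction hypothesis. The ordering in time takes one more line, because sales are smaller than the odds. Section~\ref{sec:paths} draws consequences for price and sales paths, and Section~\ref{sec:game} treats the rebate game.

The tools are classical. Optimizing over quantities in place of prices is standard for logit demand; see \citet{dong} and \citet{lihuh}. The displayed relation is an Euler equation, obtained in the usual way \citep{stokey}. Passing monotone policies through an Euler equation is the idea behind the method of \citet{coleman}. From Wang and Bose we retain the backward induction and the application of the implicit function theorem to a scalar equation.

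This paper makes three contributions.
\begin{itemize}
\item We give a short, self-contained proof of Theorem~2 of \citet{wangbose} under its original hypotheses.
\item For $0\le q\le1$, we prove that optimal prices and sales fall strictly over time, a pattern that they observe in simulations. We also show that for every $q>1$, the ordering of the pricing policies in time fails in a two-period problem with sufficiently large cost.
\item We reprove their Theorem~1, Proposition~1 and Theorem~3 in a few lines each, keeping their numbering. None of these is used in the proof of Theorem~2.
\end{itemize}

\section{The Adoption Model}\label{sec:model}

Fix an innovation coefficient $p\in\mathbb R$ and a peer-effect coefficient $q\ge0$. As in the theorems of \citet{wangbose}, the price sensitivity is normalized to one. At adoption level $F\in[0,1)$ and price $\pi$, the odds of adoption and the demand are
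\[
B(F,\pi)\coloneqq e^{p+qF-\pi},\qquad
D(F,\pi)\coloneqq(1-F)\frac{B(F,\pi)}{1+B(F,\pi)},
\]
and adoption evolves as $F_{t+1}=F_t+D(F_t,\pi_t)$. Since $0<D<1-F$, the level stays in $[0,1)$. We omit the saturated state $F=1$, where nothing is sold at any price.

Logarithmic differentiation gives
\begin{equation}\label{eq:D}
\partial_\pi D=-\frac{D}{1+B}<0,\qquad
\partial_F D=D\left(\frac{q}{1+B}-\frac1{1-F}\right)>-1 .
\end{equation}
Low peer effects will enter only through two immediate consequences of \eqref{eq:D} and $D<B$:
\begin{equation}\label{eq:low}
q\le1\quad\Longrightarrow\quad \partial_F D<0\quad\text{and}\quad qD<B .
\end{equation}

\section{The Optimal Pricing Problem}\label{sec:pricing}

A monopolist with unit cost $C\ge0$ sells at times $0,\ldots,T-1$. A \emph{plan} from $(t,F)$ is a sequence of prices $\pi_t,\ldots,\pi_{T-1}\ge0$, applied from $F_t=F$. Along a plan, write $B_s=B(F_s,\pi_s)$ and $D_s=D(F_s,\pi_s)$. The profit-to-go is
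\[
V_t(F)\coloneqq\sup_{\pi_t,\ldots,\pi_{T-1}\ge0}\ \sum_{s=t}^{T-1}(\pi_s-C)D_s,\qquad V_T\coloneqq0,
\]
and a plan is optimal if it attains this supremum. An \emph{optimal price} at $(t,F)$ is a maximizer of $(\pi-C)D(F,\pi)+V_{t+1}(F+D(F,\pi))$ over $\pi\ge0$. A plan is optimal exactly when it consists of an optimal price followed by an optimal plan. Hence, once optimal plans are known to exist from every state, the optimal prices are precisely their first entries.

\subsection{Profit in Terms of Adoption Levels}

If adoption moves from $F$ to $G\in(F,1)$ in one period, then $D=G-F$ and $B=(G-F)/(1-G)$. The price and the profit of that period are therefore
\begin{equation}\label{eq:P}
P(F,G)\coloneqq p+qF-\ln\frac{G-F}{1-G},\qquad
h(F,G)\coloneqq\bigl(P(F,G)-C\bigr)(G-F).
\end{equation}
With $\pi=P(F,G)$, the product rule gives
\begin{equation}\label{eq:h}
\partial_G h=(\pi-B)-(C+1),\qquad
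\partial_F h=(C+1)-(\pi-qD).
\end{equation}
The first identity already solves the last period. Let $W$ denote the Lambert-W function, the inverse of $b\mapsto be^b$ on $(0,\infty)$.

\begin{theorem}[Wang and Bose]\label{thm:last}
For $q\ge0$ and $F\in[0,1)$, the unique optimal price at time $T-1$ is the solution of $\pi-B(F,\pi)=C+1$, namely
$\pi^\star_{T-1}(F)=C+1+W\bigl(e^{p+qF-C-1}\bigr)$.
\end{theorem}

\begin{proof}
By \eqref{eq:h}, the derivative of the profit in $\pi$ is $(\pi-B-C-1)\,\partial_\pi D$. The first factor increases strictly from $-\infty$ to $\infty$, and the second is negative. So the unique maximizer satisfies $\pi=C+1+B>0$, which gives $Be^B=e^{p+qF-C-1}$.
\end{proof}

\subsection{Monotone Prices with Low Peer Effects}

We now come to the main theorem. The statement in \citet{wangbose} has $\pi_t^\star(F)>0$ and $\pi_t^\star(F)\ge\pi_{t+1}^\star(F)$. The proof below gives slightly more.

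\begin{theorem}\label{thm:main}
Let $0\le q\le1$. For all $t=0,\ldots,T-1$ and $F\in[0,1)$, there is a unique optimal price $\pi_t^\star(F)$, and $\pi_t^\star(F)>C\ge0$. The function $\pi_t^\star$ is continuously differentiable on $[0,1)$, with $[\pi_t^\star]'\ge0$. If $t\le T-2$ and $G=F+D(F,\pi_t^\star(F))$ is the next adoption level, then
\begin{equation}\label{eq:order}
\pi_t^\star(F)>\pi_{t+1}^\star(G)\ge\pi_{t+1}^\star(F).
\end{equation}
\end{theorem}

\begin{proof}
We use only \eqref{eq:D}--\eqref{eq:h}.

\step{Proving that optimal plans exist and have all prices above $C$.}
Temporarily allow the price $\infty$, with no sales and no profit. Since $D$ and $(\pi-C)D$ tend to zero uniformly in $F$ as $\pi\to\infty$, total profit is continuous on the compact set $[0,\infty]^{T-t}$ and attains its maximum.

Suppose that some period of a maximizer earns no positive profit. Delete that period, and sell each later quantity one period earlier. Each such quantity is now sold at an adoption level no higher than before. Since $D$ decreases in both arguments, it is sold at a price no lower than before. Thus no profit is lost, and charging $C+1$ in the vacated last period gains some, a contradiction. Hence every maximizer has all its prices in $(C,\infty)$.

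\step{Proving the Euler equation.}
The prices of an optimal plan are positive and finite. By \eqref{eq:P}, we may therefore move any one level $F_{s+1}$ slightly in either direction while keeping the others fixed. The derivative of the profit $\sum_j h(F_j,F_{j+1})$ in that level must vanish. By \eqref{eq:h}, this says
\begin{equation}\label{eq:euler}
\pi_s-B_s=
\begin{cases}
N(F_{s+1},\pi_{s+1}), & s\le T-2,\\
C+1, & s=T-1,
\end{cases}
\qquad\text{where } N(F,\pi)\coloneqq\pi-qD(F,\pi).
\end{equation}
Since $D$ decreases in both arguments, $\partial_FN\ge0$ and $\partial_\pi N>0$.

\step{Proving that $\pi_t^\star$ is unique and $\mathcal C^1$, with $[\pi_t^\star]'\ge0$.}
We use backward induction on this claim. For $t=T-1$, put $\varphi\equiv C+1$. For $t\le T-2$, assume the claim at $t+1$ and put $\varphi(G)\coloneqq N(G,\pi_{t+1}^\star(G))$. In both cases $\varphi$ is $\mathcal C^1$ and $\varphi'\ge0$. An optimal price at $(t,F)$ exists, and by \eqref{eq:euler} every such price is a root of
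\[
f(F,\pi)\coloneqq\pi-B(F,\pi)-\varphi\bigl(F+D(F,\pi)\bigr).
\]
By \eqref{eq:D}, for all $F\in[0,1)$ and $\pi\in\mathbb R$,
\[
\partial_\pi f=1+B-\varphi'\,\partial_\pi D>0,\qquad
\partial_F f=-qB-\varphi'\,(1+\partial_FD)\le0 .
\]
So the root is unique, and by the implicit function theorem it is $\mathcal C^1$ in $F$ with derivative $-\partial_Ff/\partial_\pi f\ge0$. This includes $F=0$, because $D(0,\pi)\in(0,1)$ makes $f$ a $\mathcal C^1$ function on a full neighborhood of $(0,\pi)$.

\step{Proving the ordering in time.}
Put $\pi=\pi_t^\star(F)$. Using $qD<B$, then \eqref{eq:euler}, then $G>F$, we get
\[
N(F,\pi)>\pi-B(F,\pi)=N\bigl(G,\pi_{t+1}^\star(G)\bigr)\ge N\bigl(F,\pi_{t+1}^\star(G)\bigr).
\]
As $N$ increases in the price, $\pi>\pi_{t+1}^\star(G)$. The previous step gives $\pi_{t+1}^\star(G)\ge\pi_{t+1}^\star(F)$.
\end{proof}

The first-order condition of Wang and Bose is $f=0$ with $C+1-V_{t+1}'$ in place of $\varphi$. They show that this term is monotone by computing $V_{t+1}''$, and they compare prices across time by first proving $V_t'\le V_{t+1}'$. Equation \eqref{eq:euler} expresses the same term as the next price minus $q$ times the next sales. In that form, both conclusions can be read off from \eqref{eq:low}.

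\subsection{Pricing with General Peer Effects}

A one-sided version of \eqref{eq:euler} holds for every $q\ge0$. It gives Proposition~1 of \citet{wangbose} with an explicit price bound, which is part (i) below. It also shows where Theorem~\ref{thm:main} stops. Appendix~\ref{app:general} contains the proof.

\begin{proposition}\label{prop:general}
Let $q\ge0$.
\begin{enumerate}
\item[(i)] For $t=0,\ldots,T-1$ and $F\in[0,1)$, optimal prices exist and all lie in $[0,\,C+1+(T-t)e^{p+q}]$. Moreover, $V_t(F)\ge V_{t+1}(F)$.
\item[(ii)] If $T=2$ and $q>(1+e^{p+q-C})^2$, then every optimal price at $(t,F)=(0,0)$ is smaller than $\pi_1^\star(0)$.
\end{enumerate}
\end{proposition}

For any $p$ and any $q>1$, the condition in (ii) holds once $C$ is large. The bound $q\le1$ is thus the best one that guarantees the ordering in time for all costs. Particular parameters may allow more, as Wang and Bose observe numerically for $q=1.5$ and $p=C=1$.

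\section{Optimal Price and Sales Paths}\label{sec:paths}

The inequality $\pi_t^\star(F)\ge\pi_{t+1}^\star(F)$ does not by itself order the prices actually charged. The passage of time lowers the price, while the growth of adoption raises it. The first inequality in \eqref{eq:order} shows that time has the stronger effect.

\begin{proposition}\label{prop:paths}
Let $0\le q\le1$ and $F_0\in[0,1)$. Along the optimal plan,
\[
\pi_0>\pi_1>\cdots>\pi_{T-1}>C+1
\qquad\text{and}\qquad
D_0>D_1>\cdots>D_{T-1}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:paths}. With low peer effects, the firm cuts its price in every period, but never by enough to offset the shrinking pool of buyers. This accounts for the paths simulated for $q=1$ in Section~4 of \citet{wangbose}, and it agrees with the continuous-time findings of \citet{kalish} on saturation.

\section{Rebate Design in the One-Stage Game}\label{sec:game}

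Let $T=1$. A policymaker announces a rebate $r\ge0$, which replaces $p$ by $p+r$ in the demand, and the firm responds with its optimal price $\pi^\star(r)$. The policymaker maximizes $(F_1-F_0)(1-\beta r)$, where $\beta>0$ weighs the expense of the rebate. As before, it helps to optimize over the outcome, here the odds of adoption.

\begin{theorem}[Wang and Bose]\label{thm:game}
Let $T=1$, $q\ge0$ and $F_0\in[0,1)$. Put $a=p+qF_0$, $b_0=W(e^{a-C-1})$, and
\[
\beta_0=(1+b_0)^{-2},\qquad \hat\beta=\bigl(C+1+e^a+(1+e^a)^2\bigr)^{-1}.
\]
There is a unique optimal rebate $r^\star$. It is positive if and only if $\beta<\beta_0$, and $\pi^\star(r^\star)>r^\star$ if and only if $\beta>\hat\beta$. If $r^\star>0$, then $F_1$ exceeds its value without a rebate.
\end{theorem}

\begin{proof}
Let $b=e^{a+r-\pi^\star(r)}$ be the odds at the firm's response. Theorem~\ref{thm:last} gives $\pi^\star(r)=C+1+b$, so
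\[
r=\rho(b)\coloneqq b+\ln b+C+1-a .
\]
The map $\rho$ is an increasing bijection from $[b_0,\infty)$ to $[0,\infty)$. Hence $F_1=F_0+(1-F_0)b/(1+b)$ increases strictly with $r$, which is the last claim. Up to the factor $1-F_0$, the policymaker's objective has derivative
\[
\frac{d}{db}\left[\frac{b}{1+b}\bigl(1-\beta\rho(b)\bigr)\right]=\frac{1-\beta K(b)}{(1+b)^2},
\qquad K(b)\coloneqq\rho(b)+(1+b)^2 .
\]
Since $K$ increases strictly to infinity, there is a unique maximizer $b^\star\ge b_0$. It exceeds $b_0$ exactly when $\beta K(b_0)<1$, that is, when $\beta<\beta_0$. The net price $\pi^\star(r^\star)-r^\star=a-\ln b^\star$ is positive exactly when $b^\star<e^a$. Now $e^a>b_0$, because $\rho(e^a)=C+1+e^a>0$. So $b^\star<e^a$ exactly when $\beta K(e^a)>1$, that is, when $\beta>\hat\beta$.
\end{proof}

The two thresholds are values of the single function $1/K$, taken at the odds where the rebate vanishes and at the odds where the net price vanishes.

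\section{Conclusions}

For $0\le q\le1$, the structure of optimal prices in the model of Wang and Bose follows from an Euler equation and two facts about demand: it decreases with adoption, and it is smaller than the odds of adoption. No analysis of the profit-to-go function is required, and the argument also orders the prices along the optimal path.

Our proof uses constant cost and the absence of discounting, both in deleting a period and in comparing consecutive prices. It does not address the shape of the price path for $q>1$ or the uniqueness of the optimal rebate for $T>1$, which Wang and Bose examine numerically.

\appendix

\section{Appendix: Proof of Proposition \ref{prop:general}}\label{app:general}

\step{Proving (i).}
A plan from $(t+1,F)$ can be started one period early and followed by the price $C$. Hence $V_t(F)\ge V_{t+1}(F)$.

As in the proof of Theorem~\ref{thm:main}, total profit attains its maximum on $[0,\infty]^{T-t}$. A maximizer has no infinite price, since deleting that price and appending $C+1$ leaves all other sales unchanged and adds profit. So optimal plans exist for every $q\ge0$.

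Take an optimal plan and a period $s\le T-2$ with $\pi_s>0$. Raising $F_{s+1}$ slightly, with the other levels fixed, is feasible: by \eqref{eq:P}, it keeps $\pi_s$ positive and raises $\pi_{s+1}$. It cannot increase profit, so \eqref{eq:h} gives
\begin{equation}\label{eq:onesided}
\pi_s-B_s\le\pi_{s+1}-qD_{s+1}.
\end{equation}
Thus $\pi_s\le\pi_{s+1}+e^{p+q}$, which also holds when $\pi_s=0$. Theorem~\ref{thm:last} gives $\pi_{T-1}\le C+1+e^{p+q}$, and summing yields the bound.

\step{Proving (ii).}
Suppose that an optimal plan from $(0,0)$ has $\pi_0\ge\pi_1^\star(0)$. By Theorem~\ref{thm:last}, both its prices exceed $C$, and $\pi_0-B_0\ge C+1=\pi_1-B_1$. Then \eqref{eq:onesided} gives $qD_1\le B_1$. Since $1-F_1=1/(1+B_0)$,
\[
q\le\frac{B_1}{D_1}=(1+B_0)(1+B_1)\le\bigl(1+e^{p+q-C}\bigr)^2,
\]
contrary to the hypothesis. \qed

\section{Appendix: Proof of Proposition \ref{prop:paths}}\label{app:paths}

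The claim about prices follows from \eqref{eq:order} and the last case of \eqref{eq:euler}. For sales, let $s\le T-2$ and $y=1-F_{s+1}$, so that $B_s=D_s/y$. Substituting the prices from \eqref{eq:P} into \eqref{eq:euler} gives
\[
\ln\frac{D_{s+1}}{D_s}+q(D_{s+1}-D_s)
=\frac{D_s}{y}+\ln\Bigl(1-\frac{D_{s+1}}{y}\Bigr)
<\frac{D_s-D_{s+1}}{y}.
\]
If $D_{s+1}\ge D_s$, the leftmost expression is non-negative and the rightmost is non-positive, which is impossible. \qed

\end{document}
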